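\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\h}{\mathsf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Hn}{\mathbb{H}_n}

\title{The analytic center of the passivity LMI: computation at a universal linear rate and asymptotically sharp robustness bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic center of the linear matrix inequality (LMI) of a strictly passive system of order $n$ is characterized by two coupled Lyapunov equations, in continuous and in discrete time. Solving them alternately from an explicit starting point produces interior points that decrease to the center. For every system, each step multiplies the relative error by at most $8/9$, and this constant is sharp for the iteration. After one Riccati solution and one Schur decomposition, accuracy $\varepsilon$ therefore costs $O(n^3\log(n/\varepsilon))$ operations, whatever the data. It is also proved that the port-Hamiltonian realization defined by the center attains at least $1/(4n+1)$ of the largest passivity radius of any minimal realization. The order $1/n$ is optimal, and for the radius certified by the center so is the constant $4$. A discrete-time counterpart is given.
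\end{abstract}

\section{Introduction}
We study linear time-invariant systems
\[
\dot x=Ax+Bu,\quad y=Cx+Du,\qquad\text{or}\qquad x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,
\]
with complex coefficients, $n$ states, and $m\le n$ inputs and outputs. The model $\M=\{A,B,C,D\}$ is assumed minimal and strictly passive. Its quadratic storage functions are the solutions of an LMI $W(X)\succeq0$, and the solution $X_a$ that maximizes $\det W(X)$ is the \emph{analytic center}. Two questions about $X_a$ are addressed here: what it costs to compute, and how robust the realization is that it defines.

Equations for the center go back to Genin, Nesterov and Van Dooren \cite{GNV}, and Beattie, Mehrmann and Van Dooren \cite{BMV} proposed it for the construction of robust port-Hamiltonian realizations. The closest earlier work is that of Bankmann, Mehrmann, Nesterov and Van Dooren \cite{BMNV}. They describe $X_a$ by three nonlinear matrix equations, which differ between the two time domains, and compute it by a damped Newton method. A step solves a linear system of order $n^2$, at a cost of $O(n^6)$ with dense elimination. The standard bound on the number of steps depends on the starting point. That point is obtained either from a shift that must be chosen small enough for the given system, or from a geometric mean that is not guaranteed to be interior.

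Structured interior point methods \cite{VBWHR,LV} lower the cost of a Newton step, for fixed $m$, to $O(n^4)$ and in some settings to $O(n^3)$, but they do not change the bound on the number of steps. The methods of \cite{KM,GHSE} use Riccati and Lyapunov equations to eliminate $X$. They minimize other barriers and do not produce $X_a$.

Concerning robustness, \cite[Lemmas 5.1 and 5.2]{BMNV} bound the passivity radius from below by an eigenvalue that can be evaluated at any interior point. The expectation that this bound is large at $X_a$ is supported there by examples of order one. Mehrmann and Van Dooren \cite{MVc,MVd} later constructed realizations with optimal radius in continuous time and with an optimal eigenvalue bound in discrete time; see \cite{BPV} for descriptor systems. We know of no previous estimate of how far the center can be from these optima.

We improve the results of \cite{BMNV} on both questions.
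\begin{itemize}
\item Theorem~\ref{thm:conv} gives an iteration without parameters, with two Lyapunov equations per step, whose relative error after $k$ steps is at most $n^{3/2}(8/9)^k$ for every system.
\item Theorems~\ref{thm:ct} and~\ref{thm:dt} show that the center misses the optima of \cite{MVc,MVd} by a factor of at most $4n+1$ and $4n+4$, respectively.
\end{itemize}
Neither the rate $8/9$ nor the coefficient $4$ can be lowered.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:center} derives the new equations. The iteration is analyzed in Section~\ref{sec:num}. Section~\ref{sec:rad} contains the radius bounds and the examples that prove sharpness. Two trace inequalities are proved in Appendix~\ref{app:trace}, and Appendix~\ref{app:bil} collects the bilinear transformations that we need.

\section{Preliminaries}\label{sec:prelim}
The Hermitian $n\times n$ matrices form the real space $\Hn$, with inner product $\langle X,Y\rangle=\tr(XY)$ and semidefinite order $\succeq$. For $Y\succ0$ we measure relative errors in the norm
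\[
\|Z\|_Y:=\|Y^{-1/2}ZY^{-1/2}\|_F ,\qquad Z\in\Hn,
\]
which does not change when the same congruence is applied to $Y$ and $Z$. For Hermitian $W$ of order $n+m$, we write $W[x,u]$ for its quadratic form at $(x,u)\in\mathbb C^n\times\mathbb C^m$. We set $R:=D+D^\h$.

\subsection{Passivity in continuous and discrete time}
The matrices of the two passivity LMIs are
\[
W_c(X)=\begin{bmatrix}-A^\h X-XA&C^\h-XB\\ C-B^\h X&R\end{bmatrix},\qquad
W_d(X)=\begin{bmatrix}X-A^\h XA&C^\h-A^\h XB\\ C-B^\h XA&R-B^\h XB\end{bmatrix}.
\]
We drop the subscript in statements that cover both cases, and write $W(X,\M)$ to display the model. \emph{Strict passivity} means that
\[
\XX:=\{X\in\Hn \mid X\succ0,\ W(X)\succ0\}
\]
is not empty. It forces $A$ to be asymptotically stable.

\subsection{Riccati and Lyapunov equations}
We use the following classical fact \cite{Wil,LR}. For a minimal, strictly passive model there are $X_-\succeq0$, $R_-\succ0$ and $F_-$ such that
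\begin{equation}\label{eq:ricc}
W(X_-)=\begin{bmatrix}F_-&I_m\end{bmatrix}^\h R_-\begin{bmatrix}F_-&I_m\end{bmatrix},\qquad
A_-:=A-BF_-\ \text{ is asymptotically stable}.
\end{equation}
The matrix $X_-$ is the stabilizing solution of the algebraic Riccati equation. Put $G:=BR_-^{-1}B^\h$ and define the Lyapunov operator $\cL$ and its adjoint by
\begin{align*}
\cL(V)&=-A_-^\h V-VA_-,& \cL^*(Q)&=-A_-Q-QA_-^\h &&\text{(continuous time)},\\
\cL(V)&=V-A_-^\h VA_-,& \cL^*(Q)&=Q-A_-QA_-^\h &&\text{(discrete time)}.
\end{align*}
The inverse $\cK:=\cL^{-1}$ maps $Z$ to $\int_0^\infty e^{tA_-^\h}Ze^{tA_-}dt$ or to $\sum_{j\ge0}(A_-^\h)^jZA_-^j$. Hence $\cK$ and $\cK^*$ preserve definiteness and semidefiniteness, also when applied to every block of a block matrix. Controllability gives $\cK^*(G)\succ0$, and we set
\begin{equation}\label{eq:Y0}
Y_0:=\cK^*(G)^{-1}.
\end{equation}

\section{The analytic center}\label{sec:center}
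The center is the minimizer over $\XX$ of the barrier $b(X):=-\ln\det W(X)$.

\subsection{Two coupled Lyapunov equations}
Passing to $(X-X_-)^{-1}$ is a standard way to linearize Riccati equations \cite{Wil}. We apply it to the barrier. For $Y\succ0$ let $M(Y):=\cL^*(Y^{-1})-G$.

\begin{lemma}\label{lem:det}
Let $X=X_-+Y$. If $W(X)\succeq0$ then $Y\succeq0$, and if $W(X)\succ0$ then $Y\succ0$. For $Y\succ0$, the matrix $W(X)$ is positive (semi)definite exactly when $M(Y)$ is, and
\begin{equation}\label{eq:det}
\det W(X)=\det R_-\,(\det Y)^2\det M(Y).
\end{equation}
\end{lemma}
\begin{proof}
The change of variables $(x,u)\mapsto(x,u+F_-x)$ has determinant one and turns $W_c(X)$ and $W_d(X)$ into
\[
\begin{bmatrix}\cL(Y)&-YB\\-B^\h Y&R_-\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}Y&0\\0&R_-\end{bmatrix}-\begin{bmatrix}A_-&B\end{bmatrix}^\h Y\begin{bmatrix}A_-&B\end{bmatrix}.
\]
Both have leading block $\cL(Y)$, which proves the first assertion. In continuous time the Schur complement of $R_-$ is $\cL(Y)-YGY=YM(Y)Y$. In discrete time, compare the Schur complements of $Y^{-1}$ and of $\diag(Y,R_-)$ in
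\[
\begin{bmatrix}Y^{-1}&A_-&B\\A_-^\h&Y&0\\B^\h&0&R_-\end{bmatrix}.
\]
They are the transformed $W_d(X)$ and $M(Y)$.
\end{proof}

Thus every $X\in\XX$ satisfies $X_-\prec X\prec X_+:=X_-+Y_0$. Since $M(Y_0)=0$, the matrix $X_+$ solves the LMI; it is the maximal Riccati solution. The set $\XX$ is bounded and the linear part of $W$ is injective. So $b$ is strictly convex and has exactly one stationary point $X_a$, characterized by
\begin{equation}\label{eq:orth}
\tr\big(W(X_a)^{-1}(W(X)-W(X_a))\big)=0\qquad\text{for all }X\in\Hn .
\end{equation}

\begin{theorem}\label{thm:eq}
In continuous and in discrete time, the equations
\begin{equation}\label{eq:center}
\cL(V)=2Y,\qquad \cL^*(Y^{-1})=G+V^{-1}
\end{equation}
have exactly one solution $(Y_a,V_a)$ in positive definite matrices, and $X_a=X_-+Y_a$.
\end{theorem}
\begin{proof}
In the variable $Q=Y^{-1}$, formula \eqref{eq:det} reads
\begin{equation}\label{eq:bQ}
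b(X)=2\ln\det Q-\ln\det(\cL^*(Q)-G)-\ln\det R_- .
\end{equation}
The gradient with respect to $Q$ is $2Y-\cL(M(Y)^{-1})$. Hence \eqref{eq:center} with $Y,V\succ0$ says precisely that $V=M(Y)^{-1}$ and that $X_-+Y$ is a stationary point in $\XX$.
\end{proof}

The next estimate adapts Sonnevend's argument for the centrality of analytic centers \cite{Son}.

\begin{lemma}\label{lem:start}
We have $Y_a\prec Y_0\preceq(n+1)Y_a$.
\end{lemma}
\begin{proof}
The first inequality was noted above. The form $W(X_+)-W(X_a)$ vanishes on a subspace of dimension at least $m$, given by $x=0$ in continuous time and by $Ax+Bu=x$ in discrete time. So at most $n$ of its eigenvalues relative to $W(X_a)$ are negative. All of them are at least $-1$, and by \eqref{eq:orth} their sum is zero. Therefore none exceeds $n$, which means that $W(X_a-\frac1n(X_+-X_a))\succeq0$. Lemma~\ref{lem:det} now gives $Y_a-\frac1n(Y_0-Y_a)\succeq0$.
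\end{proof}

\subsection{A normal form in the continuous-time case}\label{sec:nf}
A change of state coordinates applies one and the same congruence to $Y_a$, $V_a$ and $Y_aV_a^{-1}Y_a$. We can therefore arrange that $Y_aV_a^{-1}Y_a=I$. In these \emph{normal coordinates} write
\[
Y=Y_a,\qquad Q=Y^{-1},\qquad N=-QA_-^\h Y .
\]
Then $V_a=Y^2$, the matrix $N$ is similar to $-A_-^\h$, and
\begin{equation}\label{eq:LN}
\cL(Y\Theta Y)=Y(N\Theta+\Theta N^\h)Y\qquad\text{for all }\Theta\in\Hn .
\end{equation}
With $\Theta=I$, the first equation in \eqref{eq:center} becomes $N+N^\h=2Q$. The second, multiplied by $Y$ on both sides, becomes $YN+N^\h Y=YGY+I$. Consequently
\begin{equation}\label{eq:adm}
N=Q+S,\qquad Q=Y^{-1}\succ0,\qquad S=-S^\h,\qquad \Gamma:=I+YS-SY\succeq0,
\end{equation}
where $\Gamma=YGY$. We call any matrix $N$ with the properties \eqref{eq:adm} \emph{admissible}. For admissible $N$, the definition of $\Gamma$ gives
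\begin{gather}
\tr(\Gamma Z)=\tr Z\quad\text{whenever $Z$ commutes with $Y$ or with $S$},\label{eq:trace}\\
\Omega S-S\Omega=\Omega\Gamma\Omega-\Omega^2\quad\text{for }\Omega=(tI-Y)^{-1}.\label{eq:comm}
\end{gather}

The feedback $F_a=R^{-1}(C-B^\h X_a)$ has the closed loop matrix $A_-+GY=-QN^\h Y+Q\Gamma=S$, which recovers the skew-Hermitian closed loop of \cite{GNV,BMNV}. The Schur complement of $R$ in $W_c(X_a)$ is $I$. Thus, with $v=R^{1/2}(u+F_ax)$,
\begin{equation}\label{eq:Wv}
W_c(X)[x,u]=\|x\|^2+\|v\|^2-2\Re\big(x^\h(X-X_a)(Sx+BR^{-1/2}v)\big).
\end{equation}

\section{Numerical computation of the analytic center}\label{sec:num}

\subsection{An alternating Lyapunov method}
Starting from $Y_0$ in \eqref{eq:Y0}, we solve the two equations \eqref{eq:center} in turn:
\begin{equation}\label{eq:it}
\cL(V_k)=2Y_k,\qquad \cL^*(Y_{k+1}^{-1})=G+V_k^{-1},\qquad X_k:=X_-+Y_k,\qquad k\ge0 .
\end{equation}
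Apart from the term $G$ and the factor $2$, this is the operator Sinkhorn iteration \cite{Gur} for the map $\cK$. Linear rates for that iteration depend on a spectral gap of the map; see \cite{KLR}. Here the commutator inequality in \eqref{eq:adm} provides a gap that is the same for all systems.

\subsection{Convergence}
The gap comes from the following matrix analogue of a weighted Hardy inequality.

\begin{lemma}\label{lem:hardy}
For all $Z\in\Hn$ we have $\|2\cK(Z)\|_{V_a}\le\frac43\|Z\|_{Y_a}$.
\end{lemma}
\begin{proof}
By Appendix~\ref{app:op} it suffices to treat continuous time, and we use normal coordinates. Write $2\cK(Z)=Y\Theta Y$, so that $\|2\cK(Z)\|_{V_a}=\|\Theta\|_F$, and let $T=Y^{1/2}$. By \eqref{eq:LN}, $T^{-1}ZT^{-1}=\frac12T(N\Theta+\Theta N^\h)T$. Hence
\[
\langle\Theta,T^{-1}ZT^{-1}\rangle=\tfrac12\tr\big((TN+N^\h T)\,\Theta T\Theta\big).
\]
The Hermitian matrix $\Pi=TS-ST+\frac12T^{-1}$ satisfies $T\Pi+\Pi T=\Gamma\succeq0$. Since $T\succ0$, this implies $\Pi\succeq0$, and so
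\[
TN+N^\h T=2T^{-1}+TS-ST\succeq\tfrac32T^{-1}.
\]
As $\Theta T\Theta\succeq0$, we obtain in an orthonormal basis with $T=\diag(t_j)$
\[
\|\Theta\|_F\|Z\|_{Y_a}\ge\tfrac34\tr(T^{-1}\Theta T\Theta)
=\tfrac38\sum_{j,l}\Big(\frac{t_j}{t_l}+\frac{t_l}{t_j}\Big)|\Theta_{jl}|^2\ge\tfrac34\|\Theta\|_F^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\M$ be a minimal, strictly passive model in continuous or discrete time. The iterates \eqref{eq:it} satisfy $X_k\in\XX$ for $k\ge1$, and
\[
X_+=X_0\succ X_1\succ X_2\succ\dots\succ X_a .
\]
For $e_k:=\|X_k-X_a\|_{Y_a}$ and all $k\ge1$,
\[
e_k\le\tfrac89\,e_{k-1},\qquad e_k\le n^{3/2}\big(\tfrac89\big)^k,\qquad
b(X_k)-b(X_a)\le\tfrac89\,e_{k-1}^2\le n^3\big(\tfrac89\big)^{2k-1}.
\]
\end{theorem}
\begin{proof}
\emph{Feasibility and monotonicity.} All $Y_k$ and $V_k$ are positive definite, and $M(Y_{k+1})=V_k^{-1}$. So $X_{k+1}\in\XX$ by Lemma~\ref{lem:det}. The map $Y_k\mapsto Y_{k+1}$ preserves the strict order $\succ$, because $\cK$ and $\cK^*$ preserve it and each of the two inversions reverses it. This map fixes $Y_a\prec Y_0$, and $Y_1^{-1}=Y_0^{-1}+\cK^*(V_0^{-1})\succ Y_0^{-1}$. The chain of inequalities follows by induction.

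\emph{Contraction.} We bound the map by its linearization at $Y_a$, with a concavity argument in the manner of Ando \cite{And}. Put $M_a=V_a^{-1}$. Then
\[
\begin{bmatrix}G+M_aV_kM_a&G+M_a\\G+M_a&G+V_k^{-1}\end{bmatrix}
=\begin{bmatrix}I\\I\end{bmatrix}G\begin{bmatrix}I\\I\end{bmatrix}^\h
+\begin{bmatrix}M_aV_k\\I\end{bmatrix}V_k^{-1}\begin{bmatrix}M_aV_k\\I\end{bmatrix}^\h\succeq0 .
\]
Applying $\cK^*$ to each block gives
\[
\begin{bmatrix}Y_a^{-1}+\cK^*(M_a(V_k-V_a)M_a)&Y_a^{-1}\\Y_a^{-1}&Y_{k+1}^{-1}\end{bmatrix}\succeq0,
\]
and the Schur complement of the last block yields
\begin{equation}\label{eq:lin}
Y_{k+1}-Y_a\preceq Y_a\,\cK^*\big(M_a(V_k-V_a)M_a\big)\,Y_a .
\end{equation}
Define on $\Hn$ the operator $\cH$, with adjoint $\cH^*$, by
\[
\cH(E)=2V_a^{-1/2}\cK(Y_a^{1/2}EY_a^{1/2})V_a^{-1/2},\qquad
\cH^*(E)=2Y_a^{1/2}\cK^*(V_a^{-1/2}EV_a^{-1/2})Y_a^{1/2}.
\]
Let $E_k=Y_a^{-1/2}(Y_k-Y_a)Y_a^{-1/2}$. Since $V_k-V_a=2\cK(Y_k-Y_a)$, inequality \eqref{eq:lin} reads
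\[
0\prec E_{k+1}\preceq\tfrac12\cH^*\cH(E_k).
\]
The Frobenius norm is monotone on positive semidefinite matrices, and $\|\cH\|\le\frac43$ by Lemma~\ref{lem:hardy}. Hence $e_{k+1}\le\frac89e_k$. Lemma~\ref{lem:start} gives $0\prec E_0\preceq nI$, so $e_0\le n^{3/2}$.

\emph{The barrier.} From $\ln\lambda\le\lambda-1$ and \eqref{eq:center} we get
\[
2\ln\det(Y_aY_k^{-1})\le\langle\cL(V_a),Y_k^{-1}-Y_a^{-1}\rangle=\langle V_a,V_{k-1}^{-1}-V_a^{-1}\rangle .
\]
Let $\lambda_j\ge1$ be the eigenvalues of $V_a^{-1}V_{k-1}$. By \eqref{eq:bQ},
\[
b(X_k)-b(X_a)\le\sum_j\big(\lambda_j^{-1}-1+\ln\lambda_j\big)\le\tfrac12\sum_j(\lambda_j-1)^2
=\tfrac12\|\cH(E_{k-1})\|_F^2\le\tfrac89e_{k-1}^2 .\qedhere
\]
\end{proof}

In particular, $X_1$ is an explicit interior point for every system. This settles the initialization problem of \cite[Section~4.2]{BMNV}.

\begin{corollary}\label{cor:cost}
Let $0<\varepsilon\le\frac12$ and $k\ge1+9\ln(2n^{3/2}/\varepsilon)$. Then
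\[
X_a\preceq X_k\preceq(1+\varepsilon)X_a,\qquad(1-\varepsilon)W(X_a)\preceq W(X_k)\preceq(1+\varepsilon)W(X_a).
\]
Given $X_-$ and a Schur decomposition of $A_-$, such a matrix is computed in $O(n^3\log(n/\varepsilon))$ arithmetic operations.
\end{corollary}
\begin{proof}
Since $9\ln(9/8)\ge1$, we have $e_k\le e_{k-1}\le\varepsilon/2$. The first claim follows from $X_k-X_a\preceq e_kY_a\preceq e_kX_a$. By \eqref{eq:orth}, the eigenvalues $\mu_j$ of $W(X_a)^{-1}W(X_k)$ satisfy
\[
\sum_j(\mu_j-1-\ln\mu_j)=b(X_k)-b(X_a)<\varepsilon^2/4 .
\]
Each term is nonnegative, and is at least $\varepsilon^2/4$ if $|\mu_j-1|\ge\varepsilon$. This proves the second claim. In Schur coordinates a step consists of two inversions and two triangular Lyapunov equations, each costing $O(n^3)$ by back substitution \cite{BS}.
\end{proof}

\section{Bounds for the passivity radius}\label{sec:rad}
Following \cite{MVc,MVd}, we measure a perturbation $\Delta_\M$ by the spectral norm of $\left[\begin{smallmatrix}\Delta_A&\Delta_B\\\Delta_C&\Delta_D\end{smallmatrix}\right]$. The \emph{passivity radius} $\rho_\M$ is the infimum of this norm over all perturbations that destroy strict passivity. For $X\in\XX$, the \emph{$X$-passivity radius} $\rho_\M(X)\le\rho_\M$ is the infimum over those with $\det W(X,\M+\Delta_\M)=0$. Each $X\in\XX$ defines the \emph{normalized realization}
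\[
\M_X=\{X^{1/2}AX^{-1/2},\,X^{1/2}B,\,CX^{-1/2},\,D\},
\]
whose LMI is solved by $I$ and which is port-Hamiltonian in continuous time. We abbreviate $\M_a:=\M_{X_a}$. The analytic center of $\M_a$ is $I$.

\subsection{The continuous-time case}
For $X\in\XX$ let
\[
\xi_c(X):=\max\{\xi\mid W_c(X)\succeq\xi\diag(X,I_m)\},\qquad\Xi_c:=\sup_{X\in\XX}\xi_c(X).
\]
By \cite[Corollary~3.6]{MVc},
\[
\rho_{\M_X}(I)=\tfrac12\lambda_{\min}(W_c(I,\M_X))=\tfrac12\xi_c(X).
\]
This number is also the lower bound of \cite[Lemma~5.1]{BMNV} for $\M_X$ at $I$, stated there for a slightly different norm. As in \cite[Section~4]{MVc}, the supremum of the passivity radius over all minimal realizations is
\[
\rho^*=\tfrac12\Xi_c .
\]
Indeed, $\Xi_c$ does not depend on the state coordinates, and the perturbation $\{\frac12\Xi_cI,0,0,-\frac12\Xi_cI\}$ replaces $W_c(X)$ by $W_c(X)-\Xi_c\diag(X,I_m)$, which is not positive definite for any $X\succ0$.

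To bound $\xi_c(X_a)$ from below we need an upper bound for $X_a=X_-+Y_a$ in terms of $W_c(X_a)$. The next lemma provides one through the eigenvalues of $A_-$.

\begin{lemma}\label{lem:key}
Let $-\alpha_1,\dots,-\alpha_n$ be the real parts of the eigenvalues of $A_-$. Let $0<\xi\le2\min_j\alpha_j$ and $t\ge1+\sum_j2\xi/\alpha_j$.
\begin{itemize}
\item[(a)] We have $\xi\diag(Y_a,0)\preceq t\,W_c(X_a)$.
\item[(b)] Suppose also that $t\ge2n+2$, that $X\succeq X_-$, and that $K:=W_c(X)-\xi\diag(X-X_-,0)\succeq0$. Then $K+\xi\diag(Y_a,0)\preceq t\,W_c(X_a)$.
\end{itemize}
\end{lemma}
\begin{proof}
Dividing $A,B,C,D$ by $\xi$ divides $W_c$ and $A_-$ by $\xi$ and leaves $X_-$ and $X_a$ unchanged. So let $\xi=1$. We use normal coordinates and the variables $(x,v)$ of \eqref{eq:Wv}. Then $W_c(X_a)=I$, while matrices of the form $\diag(Z,0)$ are not affected by the passage from $u$ to $v$. The eigenvalues of $N$ have the real parts $\alpha_j\ge\frac12$, so Lemma~\ref{lem:res} gives
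\[
Y\prec tI,\qquad\tr\Omega\le\frac{2n}{t-1}\quad\text{for }\Omega=(tI-Y)^{-1}.
\]
This proves (a).

For (b) put $U=X-X_-\succeq0$. By \eqref{eq:Wv} with $X-X_a=U-Y$, the diagonal blocks of $K$ are
\[
K_{11}=\Gamma+SU-US-U,\qquad K_{22}=I_m .
\]
The positive semidefinite matrix $\Omega^{1/2}\Gamma\Omega^{1/2}$ has trace $\tr\Omega\le1$, so $\Omega\Gamma\Omega\preceq\Omega$. With \eqref{eq:trace} and \eqref{eq:comm} we find
\[
\tr(\Omega K_{11})=\tr\Omega+\tr\big(U(\Omega\Gamma\Omega-\Omega^2-\Omega)\big)\le\tr\Omega .
\]
Let $\widehat\Omega=\diag(\Omega,t^{-1}I_m)$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence
\[
\|\widehat\Omega^{1/2}K\widehat\Omega^{1/2}\|_2\le\tr(\Omega K_{11})+\frac1t\le\frac{2n+1}{t-1}\le1,
\]
that is, $K\preceq\widehat\Omega^{-1}=tI-\diag(Y,0)$.
\end{proof}

\begin{theorem}\label{thm:ct}
Let $\M$ be a minimal, strictly passive continuous-time model. For all $X\succ0$, $\xi>0$ and $E\succeq0$,
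\begin{equation}\label{eq:impl}
W_c(X)\succeq\xi\diag(X,0)+E\quad\Longrightarrow\quad(4n+1)\,W_c(X_a)\succeq\xi\diag(X_a,0)+E .
\end{equation}
In particular,
\[
\frac{\rho^*}{4n+1}\le\rho_{\M_a}(I)\le\rho_{\M_a}\le\rho^* .
\]
\end{theorem}
\begin{proof}
Assume the left side of \eqref{eq:impl}. Then $X\succeq X_-$ by Lemma~\ref{lem:det}. Let $x$ be an eigenvector of $A_-$ whose eigenvalue has real part $-\alpha_j$. By \eqref{eq:ricc},
\[
\xi\,x^\h Xx\le W_c(X)[x,-F_-x]=2\alpha_j\,x^\h(X-X_-)x\le2\alpha_j\,x^\h Xx .
\]
So $\xi\le2\alpha_j$ for all $j$. Moreover $K\succeq\xi\diag(X_-,0)+E\succeq0$. Thus Lemma~\ref{lem:key}(b) applies with $t=4n+1$ and gives \eqref{eq:impl}. The choice $E=\xi\diag(0,I_m)$ yields $\xi_c(X_a)\ge\Xi_c/(4n+1)$.
\end{proof}

The optimal realization of \cite{MVc} is tied to one weighting of states against inputs. Because $E$ is arbitrary in \eqref{eq:impl}, the single matrix $X_a$ is within the factor $4n+1$ of the optimum for all weightings at once. For $E=0$ the statement concerns the decay rate of the stored energy.

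\subsection{The discrete-time case}
Write $x'=Ax+Bu$. For $X\in\XX$ let $\xi_d(X)$ be the supremum of all $\xi\in(0,1)$ such that
\begin{equation}\label{eq:xid}
W_d(X)[x,u]\ge\xi\,x^\h Xx+\frac{\xi}{1-\xi}\,x'^{\,\h}Xx'+2\xi\|u\|^2\qquad\text{for all }x,u,
\end{equation}
and let $\Xi_d:=\sup_{X\in\XX}\xi_d(X)$. Inequality \eqref{eq:xid} is the Schur complement form of \cite[(22)]{MVd}. It is shown in \cite[(21) and Theorem~5.1]{MVd} that $\rho_{\M_X}(I)\ge\xi_d(X)$, and the realizations constructed in that paper maximize this bound.

\begin{theorem}\label{thm:dt}
Every minimal, strictly passive discrete-time model satisfies
\[
\rho_{\M_a}\ge\rho_{\M_a}(I)\ge\xi_d(X_a)\ge\frac{\Xi_d}{4n+4}.
\]
\end{theorem}
\begin{proof}
For $\zeta=\pm1$ put $x_\zeta=(x'+\zeta x)/\sqrt2$, and let
\[
q(X):=x^\h Xx+x'^{\,\h}Xx'+2\|u\|^2=x_1^\h Xx_1+x_{-1}^\h Xx_{-1}+2\|u\|^2 .
\]
Let $X\in\XX$ and $\xi\in(0,1)$ satisfy \eqref{eq:xid}, so that $W_d(X)[x,u]\ge\xi q(X)$. If $A_-x=z_jx$ with $x\ne0$, and $u=-F_-x$, this gives
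\[
\xi(1+|z_j|^2)\,x^\h Xx\le(1-|z_j|^2)\,x^\h(X-X_-)x\le(1-|z_j|^2)\,x^\h Xx .
\]

By Appendix~\ref{app:mod}, $W_d(\cdot)[x,u]$ is the continuous-time LMI form of a model $\M^\zeta$ with state $x_\zeta$ and with the same $X_-$ and $X_a$. For $\M^\zeta$ the numbers $\alpha_j$ of Lemma~\ref{lem:key} are $\alpha_{j,\zeta}=(1-|z_j|^2)/|z_j+\zeta|^2$, and
\[
\frac{\xi}{\alpha_{j,1}}+\frac{\xi}{\alpha_{j,-1}}=2\xi\,\frac{1+|z_j|^2}{1-|z_j|^2}\le2 .
\]
Hence $\xi\le2\alpha_{j,\zeta}$, and the sums $\tau_\zeta=\sum_j2\xi/\alpha_{j,\zeta}$ satisfy $\tau_1+\tau_{-1}\le4n$.

Choose $\zeta$ with $\tau_{-\zeta}\le2n$. Apply Lemma~\ref{lem:key}(a) to $\M^{-\zeta}$ with $t=1+\tau_{-\zeta}$. Apply Lemma~\ref{lem:key}(b) to $\M^\zeta$ with $t=4n+2-\tau_{-\zeta}\ge\max(1+\tau_\zeta,2n+2)$. This is allowed because
\[
K[x_\zeta,u]=W_d(X)[x,u]-\xi\,x_\zeta^\h(X-X_-)x_\zeta\ge\xi q(X_-)\ge0 .
\]
The sum of the two conclusions gives $\xi q(X_a)\le(4n+3)W_d(X_a)[x,u]$. The number $\eta=\xi/(4n+4)$ satisfies $\eta\le\eta/(1-\eta)\le\xi/(4n+3)$, so \eqref{eq:xid} holds for $X_a$ and $\eta$.
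\end{proof}

\subsection{Examples with analytic solution}
A single family of systems with $m=1$, built on the Laguerre network, shows that our constants are sharp. Let $\ell_{n+1}$ be the largest zero of the Laguerre polynomial of degree $n+1$. It satisfies $\ell_{n+1}=4n-O(n^{1/3})$; see \cite[Section~6.32]{Sze}.

\begin{proposition}\label{prop:sharp}
For each $n$ there are minimal, strictly passive continuous-time models $\M(\delta)$ of order $n$, defined for small $\delta>0$, with the following properties.
\begin{itemize}
\item[(a)] The errors in Theorem~\ref{thm:conv} satisfy $e_k^{1/k}\to r_n$ as $k\to\infty$, where $r_n\to\frac89$ as $n\to\infty$.
\item[(b)] $\liminf_{\delta\to0}\rho^*/\rho_{\M_a}(I)\ge\ell_{n+1}$.
\item[(c)] $\rho_{\M_a}\le\frac5{4n}\rho^*$ for small $\delta$.
\end{itemize}
In discrete time the same rates $r_n$ occur, and the supremum of $\Xi_d/\xi_d(X_a)$ over the models of order $n$ is at least $\ell_{n+1}$.
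\end{proposition}
\begin{proof}
\emph{The models.} Let $\mathbf e_j$ be the unit vectors, and let $J$ be the shift with $J\mathbf e_j=\mathbf e_{j+1}$ and $J\mathbf e_n=0$. Put
\[
A_-=\tfrac12(J+I)(J-I)^{-1},\quad B=(I-J)^{-1}\mathbf e_1,\quad F_-=\delta\,\mathbf e_n^\h,\quad A=A_-+BF_-,\quad D=\tfrac12 .
\]
Thus $B$ is the vector of ones, and $A_-$ is lower triangular with $-\frac12$ on the diagonal and $-1$ below it. For small $\delta$ the matrix $A$ is asymptotically stable. Define $X_-\succeq0$ by $-A^\h X_--X_-A=F_-^\h F_-$ and set $C=F_-+B^\h X_-$. Then \eqref{eq:ricc} holds with $R_-=1$. The computation in Lemma~\ref{lem:det} shows that $X_-+\cK^*(G+I)^{-1}\in\XX$, so the model is strictly passive.

Up to scaling, $\mathbf e_1$ and $\mathbf e_n$ are the only left and right eigenvectors of $A_-$. So $(A_-,B)$ and $(A,B)$ are controllable. If $Ax=\lambda x$ with $\Re\lambda<0$ and $Cx=0$, the definitions of $X_-$ and $C$ give $(A_-^\h+\lambda I)X_-x=0$. Hence $X_-x=0$, $F_-x=0$ and $A_-x=\lambda x$, which forces $x=0$. The model is therefore minimal.

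(a) By Appendix~\ref{app:op}, the matrices $Y_k$ and $Y_a$ are those of the discrete-time pair $(J,\mathbf e_1\mathbf e_1^\h)$. They are diagonal and do not depend on $\delta$. If the diagonal entries are numbered from the bottom, a step of \eqref{eq:it} reads
\[
v_j=2\sum_{i\le j}y_i,\qquad 1/y_j^{\rm new}=1+\sum_{i\ge j}1/v_i .
\]
Its fixed point is $y_j=j/(n+1)$, $v_j=j(j+1)/(n+1)$. In the original ordering,
\[
Y_a=\frac1{n+1}\diag(n,n-1,\dots,1).
\]
The diagonal $f_k$ of $E_k$ is positive and satisfies $f_{k+1}=\frac12\Sigma^{\mathsf T}\Sigma f_k+O(\|f_k\|^2)$, where $\Sigma$ is the restriction of $\cH$ to diagonal matrices:
\[
(\Sigma g)_j=\frac2{j(j+1)}\sum_{i\le j}i\,g_i .
\]
The matrix $\Sigma^{\mathsf T}\Sigma$ has positive entries. Taking the inner product with its Perron vector shows that $e_k^{1/k}\to r_n:=\frac12\|\Sigma\|_2^2$, and $r_n\le\frac89$ by Theorem~\ref{thm:conv}. For $g_j=j^{-1/2}$, the inequality $\sum_{i\le j}i^{1/2}\ge\frac23j^{3/2}$ gives $(\Sigma g)_j\ge\frac43\frac j{j+1}g_j$. Since $\sum_jg_j^2$ diverges, $r_n\to\frac89$.

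(b) As $\delta\to0$ we have $A\to A_-$, $C\to0$ and $X_a\to Y_a$. For the limit model set $w_0=u$ and $w_j=w_{j-1}-x_j$, where $x_j$ is the $j$th entry of $x$. The $j$th entry of $A_-x+Bu$ is $(w_{j-1}+w_j)/2$. Therefore
\begin{align*}
(n+1)W_c(Y_a)[x,u]&=(n+1)|w_0|^2-\sum_{j=1}^n(n+1-j)\big(|w_{j-1}|^2-|w_j|^2\big)=\sum_{j=0}^n|w_j|^2,\\
(n+1)\big(x^\h Y_ax+|u|^2\big)&=(n+1)|w_0|^2+\sum_{j=1}^n(n+1-j)|w_{j-1}-w_j|^2 .
\end{align*}
In the ordering $w_n,\dots,w_0$, the second form is tridiagonal with diagonal $1,3,\dots,2n+1$ and off-diagonal $-1,\dots,-n$. This is the Jacobi matrix of the Laguerre polynomials, whose largest eigenvalue is $\ell_{n+1}$. Thus $\xi_c(X_a)\to1/\ell_{n+1}$.

For $0<\xi<1$ the matrix $A_-+\frac\xi2I$ is asymptotically stable, so there is $P\succ0$ with $\cL(P)-\xi P=I$. For the limit model and small $\theta>0$,
\[
W_c(\theta P)-\xi\diag(\theta P,1)=\begin{bmatrix}\theta I&-\theta PB\\-\theta B^\h P&1-\xi\end{bmatrix}\succ0 .
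\]
Definiteness persists for small $\delta$. Hence $\liminf_{\delta\to0}\Xi_c\ge1$, and (b) follows.

(c) Take $w_j=(-1)^jj$. Then $u=0$, $|x_j|=2j-1$, and all entries of $A_-x$ have modulus $\frac12$. So
\[
\sigma_{\min}\big(Y_a^{1/2}A_-Y_a^{-1/2}\big)^2\le\frac{\sum_j(n+1-j)}{4\sum_j(n+1-j)(2j-1)^2}=\frac3{4(2n^2+2n-1)}<\Big(\frac5{8n}\Big)^2 .
\]
A model with singular state matrix is not strictly passive. Hence $\limsup_{\delta\to0}\rho_{\M_a}<\frac5{8n}$, while $\liminf_{\delta\to0}\rho^*\ge\frac12$.

\emph{Discrete time.} Fix $\delta$ and let $h>0$. Consider the discrete-time model whose transform with $\zeta=1$ in Appendix~\ref{app:mod} is $\{hA,\sqrt2hB,\sqrt2hC,2hD\}$. This scaling multiplies $A_-$ and $G$ by $h$ and leaves the $Y_k$ unchanged. By Appendix~\ref{app:bil} the rate is again $r_n$. With $x_{\pm1}=(x'\pm x)/\sqrt2$ as in the proof of Theorem~\ref{thm:dt}, we have
\[
W_d(X)[x,u]=h\,W_c(X,\M(\delta))[x_1,\sqrt2u],\qquad x_{-1}=h(Ax_1+\sqrt2Bu).
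\]
So $\XX$ and $X_a$ do not depend on $h$, and \eqref{eq:xid} gives $\xi_d(X)/h\to\xi_c(X)$ as $h\to0$ for every $X\in\XX$. Hence $\liminf_{h\to0}\Xi_d/\xi_d(X_a)\ge\Xi_c/\xi_c(X_a)$, and (b) completes the proof.
\end{proof}

\section{Concluding remarks}
The analytic center of the passivity LMI is obtained from one Riccati equation and $O(\log(n/\varepsilon))$ Lyapunov equations in a fixed matrix and its adjoint. The count is the same in both time domains and does not depend on the number of ports or on the distance to non-passivity. It refers to exact arithmetic; we have not analyzed rounding errors. In continuous time, the worst ratio of the optimal passivity radius to the radius certified by the center lies between $\ell_{n+1}$ and $4n+1$, and so is asymptotic to $4n$. We do not know whether it equals $\ell_{n+1}$ for every $n$.

\appendix
\section{Trace inequalities for admissible matrices}\label{app:trace}
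In this appendix $N=Q+S$ is admissible as in \eqref{eq:adm}, with eigenvalues $\nu_j$ and $\alpha_j=\Re\nu_j>0$. When $\Gamma$ has rank one, $(Y,N)$ is a Calogero--Moser pair, and the function $\det\Psi$ below is modeled on the Baker function of such a pair \cite{Wils}. The use of $\tr(tI-Y)^{-1}$ as a potential for the largest eigenvalue is familiar from \cite{BSS}.

\begin{lemma}\label{lem:quad}
(a) The matrices $N+\imath\omega I$, $\omega\in\mathbb R$, and $N^{-1}$ are admissible with the same $\Gamma$.

(b) We have $\tr(\Gamma N^\h N)\le(\tr Q)^2-\tr\big((\Gamma Q)^2\big)+\sum_j|\nu_j|^2$.
\end{lemma}
\begin{proof}
(a) The claim for the shift is clear. Note that $\Gamma-I=YN-NY$. The Hermitian part of $N^{-1}$ is $N^{-1}QN^{-\h}=N^{-\h}QN^{-1}\succ0$, with inverse $\widetilde Y=N^\h YN=NYN^\h$. Hence
\[
\widetilde YN^{-1}-N^{-1}\widetilde Y=N^\h Y-YN^\h=YS-SY .
\]

(b) We first prove by induction on $n$ that
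\begin{equation}\label{eq:Q2}
3\tr Q^2\le(\tr Q)^2+2\sum_j\alpha_j^2 .
\end{equation}
For $n=1$ this is an equality. For $n>1$, a unitary similarity makes the first unit vector an eigenvector of $N$, so that
\[
N=\begin{bmatrix}\nu_1&2p^\h\\0&N_2\end{bmatrix},\qquad
Q=\begin{bmatrix}\alpha_1&p^\h\\p&Q_2\end{bmatrix},\qquad
S=\begin{bmatrix}\nu_1-\alpha_1&p^\h\\-p&S_2\end{bmatrix}.
\]
The diagonal blocks of $Q\Gamma Q=Q^2+SQ-QS\succeq0$ are
\[
\alpha_1^2+3\|p\|^2\qquad\text{and}\qquad Q_2^2+S_2Q_2-Q_2S_2-pp^\h .
\]
The second block shows that $N_2$ is admissible. The matrix $Q^{1/2}\Gamma Q^{1/2}\succeq0$ has trace $\tr Q$ by \eqref{eq:trace}, so $Q\Gamma Q\preceq(\tr Q)\,Q$. The leading entries of this inequality give $3\|p\|^2\le\alpha_1\tr Q_2$. Therefore
\[
3\tr Q^2=3\alpha_1^2+6\|p\|^2+3\tr Q_2^2\le3\alpha_1^2+2\alpha_1\tr Q_2+(\tr Q_2)^2+2\sum_{j\ge2}\alpha_j^2,
\]
which is \eqref{eq:Q2}.

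Next, $N^\h N=2Q^2-S^2-Q\Gamma Q$ and $\Re\tr N^2=\tr Q^2+\tr S^2$. With \eqref{eq:trace} we obtain
\[
\tr(\Gamma N^\h N)+\tr\big((\Gamma Q)^2\big)=2\tr Q^2-\tr S^2=3\tr Q^2-\sum_j\Re(\nu_j^2).
\]
Now use \eqref{eq:Q2} and $2\alpha_j^2-\Re(\nu_j^2)=|\nu_j|^2$.
\end{proof}

\begin{lemma}\label{lem:res}
If $\alpha_j\ge\frac12$ for all $j$ and $t\ge t_0:=1+\sum_j2/\alpha_j$, then $Y\prec tI$ and
\[
\tr(tI-Y)^{-1}\le\frac{2n}{t-1}.
\]
\end{lemma}
\begin{proof}
It suffices to prove the trace bound on the interval $\mathcal I=\{t\mid t\ge t_0,\ t>\lambda_{\max}(Y)\}$. Indeed, the trace tends to infinity as $t\downarrow\lambda_{\max}(Y)$, so the bound then forces $\lambda_{\max}(Y)<t_0$. For $t\in\mathcal I$ and $\omega\in\mathbb R$ put
\[
\Omega=(tI-Y)^{-1},\qquad Z=(N+\imath\omega I)^{-1},\qquad\gamma=\Gamma^{1/2},\qquad\Psi=I-\gamma\Omega Z\gamma .
\]

\emph{Step 1: a lower bound for $\Psi^\h\Psi$.} The matrix $\Omega_0=\Omega-t^{-1}I$ satisfies $Q\Omega_0=\Omega_0Q=t^{-1}\Omega$. By \eqref{eq:comm},
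\[
Z^{-\h}\Omega_0+\Omega_0Z^{-1}=2t^{-1}\Omega+\Omega\Gamma\Omega-\Omega^2=\Omega\Gamma\Omega+t^{-2}I-\Omega_0^2 .
\]
Drop $\Omega_0^2\succeq0$, multiply by $\gamma Z^\h$ on the left and by $Z\gamma$ on the right, and rearrange. The result is
\[
\Psi^\h\Psi\succeq I-\Lambda,\qquad\Lambda=\Lambda_1+\Lambda_2,\quad
\Lambda_1=t^{-1}\gamma(Z+Z^\h)\gamma\succeq0,\quad\Lambda_2=t^{-2}\gamma Z^\h Z\gamma\succeq0 .
\]

\emph{Step 2: a lower bound for $|\det\Psi|$.} Let
\[
\varphi(\omega)=\sum_j\frac{2\alpha_j}{|\nu_j+\imath\omega|^2},\qquad\text{so that}\qquad0<\varphi(\omega)\le t-1 .
\]
Denote by $s_l(\cdot)$ the $l$th elementary symmetric function of the eigenvalues, and put $s_l=s_l(\Lambda)$. By Lemma~\ref{lem:quad}(a), $Z$ is admissible with the same $\Gamma$. Applied to $Z$, relation \eqref{eq:trace} and Lemma~\ref{lem:quad}(b) give
\[
\tr\Lambda_1=\frac{\tr(Z+Z^\h)}t=\frac\varphi t,\qquad
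\tr\Lambda_2\le\frac{(\tr\Lambda_1)^2-\tr\Lambda_1^2}4+\frac1{t^2}\sum_j\frac1{|\nu_j+\imath\omega|^2}
\le\frac{s_2(\Lambda_1)}2+\frac\varphi{t^2},
\]
where we used $2\alpha_j\ge1$. We have $s_2(\Lambda_1)\le s_2$ and $s_2(\Lambda_1)\le\frac12(\tr\Lambda_1)^2\le\frac12$. Since $t^{-1}+t^{-2}<(t-1)^{-1}$, it follows that
\[
s_1-\frac{s_2}2<\frac\varphi{t-1}\le1,\qquad s_1\le\frac54 .
\]
For $\lambda=\lambda_{\max}(\Lambda)$ we have $s_2\le s_1(s_1-\lambda)\le2(s_1-\lambda)$, and hence $\lambda\le s_1-s_2/2<1$. So all eigenvalues of $\Lambda$ lie in $[0,1)$. Bonferroni's inequality and $s_3\le s_1s_2/3\le s_2/2$ now yield
\begin{equation}\label{eq:psi}
|\det\Psi|^2\ge\det(I-\Lambda)\ge1-s_1+s_2-s_3>1-\frac{\varphi(\omega)}{t-1}\ge0 .
\end{equation}

\emph{Step 3: integration over $\omega$.} We have
\[
\det\Psi=\det(I-Z\Gamma\Omega)=\frac{\det(N-\Gamma\Omega+\imath\omega I)}{\det(N+\imath\omega I)} .
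\]
By \eqref{eq:psi}, the matrix $N-\Gamma\Omega$ has no imaginary eigenvalue for any $t\in\mathcal I$. It is continuous in $t$ and tends to $N$ as $t\to\infty$. So its eigenvalues $\mu_j$ lie in the open right half plane. As in Bode's sensitivity integral, we use the elementary formula
\[
\lim_{L\to\infty}\frac1{2\pi}\int_{-L}^L\ln\frac{|\nu+\imath\omega|^2}{|\mu+\imath\omega|^2}\,d\omega=\Re\nu-\Re\mu\qquad(\Re\nu,\Re\mu\ge0).
\]
Together with \eqref{eq:trace} and \eqref{eq:psi} it gives
\[
\tr\Omega=\tr(\Gamma\Omega)=\sum_j\Re(\nu_j-\mu_j)=-\frac1{2\pi}\int_{\mathbb R}\ln|\det\Psi|^2d\omega
\le-\frac1{2\pi}\int_{\mathbb R}\ln\Big(1-\frac{\varphi(\omega)}{t-1}\Big)d\omega .
\]
Write $\varphi(\omega)/(t-1)=\sum_j\theta_j\,\alpha_j^2/|\nu_j+\imath\omega|^2$, where the weights $\theta_j=2/(\alpha_j(t-1))$ have sum at most one. The function $-\ln(1-x)$ is convex and vanishes at $0$. Jensen's inequality and the same integral formula with $\mu=\imath\Im\nu_j$ give
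\[
\tr\Omega\le\sum_j\frac{\theta_j}{2\pi}\int_{\mathbb R}-\ln\Big(1-\frac{\alpha_j^2}{|\nu_j+\imath\omega|^2}\Big)d\omega=\sum_j\theta_j\alpha_j=\frac{2n}{t-1}.\qedhere
\]
\end{proof}

\section{Relations between continuous-time and discrete-time systems}\label{app:bil}
Bilinear transformations preserve the analytic center, but not the three equations used for it in \cite{BMNV}; see Appendix~B of that paper. They do preserve \eqref{eq:center} and \eqref{eq:it}.

\subsection{Transformation of the Lyapunov equations}\label{app:op}
Let $A_d$ have its spectrum in the open unit disc, let $G_d\succeq0$, $\zeta=\pm1$ and $\kappa>0$, and put
\[
A_c=\kappa(A_d-\zeta I)(A_d+\zeta I)^{-1},\qquad T=\sqrt{2\kappa}\,(A_d+\zeta I)^{-1},\qquad G_c=TG_dT^\h .
\]
Let $\cL_c$ and $\cL_d$ be the continuous-time Lyapunov operator of $A_c$ and the discrete-time one of $A_d$. Multiplying out gives $\cL_c^*(Q)=T\cL_d^*(Q)T^\h$, and taking adjoints gives $\cL_c(V)=\cL_d(T^\h VT)$. So the substitution $V_d=T^\h V_cT$ carries \eqref{eq:Y0}, \eqref{eq:center} and \eqref{eq:it} for $(A_c,G_c)$ into the same equations for $(A_d,G_d)$. The matrices $Y_k$ and $Y_a$ are unchanged, and so is $\|\cK(Z)\|_{V_a}$. The derivation of \eqref{eq:LN} and \eqref{eq:adm} used only \eqref{eq:center} and $G\succeq0$. Hence the continuous-time proof of Lemma~\ref{lem:hardy} covers discrete time as well.

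\subsection{Transformation of the model}\label{app:mod}
For a minimal, strictly passive discrete-time model $\M$ and $\zeta=\pm1$, let $T=\sqrt2(A+\zeta I)^{-1}$ and
\[
\M^\zeta=\{A_\zeta,B_\zeta,C_\zeta,D_\zeta\}:=\big\{\tfrac1{\sqrt2}(A-\zeta I)T,\ \zeta TB,\ CT,\ D-\tfrac1{\sqrt2}CTB\big\}.
\]
This is a bijection between asymptotically stable models in the two time domains. It preserves minimality, because $A$, $A_\zeta$ and $T$ have the same eigenvectors. With $x'=Ax+Bu$ and $x_\zeta=(x'+\zeta x)/\sqrt2$, the map $(x,u)\mapsto(x_\zeta,u)$ is invertible, and
\[
A_\zeta x_\zeta+B_\zeta u=x_{-\zeta},\qquad C_\zeta x_\zeta+D_\zeta u=Cx+Du,\qquad
2\Re(x_\zeta^\h Xx_{-\zeta})=x'^{\,\h}Xx'-x^\h Xx .
\]
Therefore $W_c(X,\M^\zeta)[x_\zeta,u]=W_d(X,\M)[x,u]$ for all $X$. The two models thus share $\XX$, $X_a$ and the extremal solutions $X_\pm$.

On the kernel of $W_d(X_-)$ we have $x'=A_-x$. So the stabilizing closed loop matrix of $\M^\zeta$ is $(A_--\zeta I)(A_-+\zeta I)^{-1}$. An eigenvalue $z$ of $A_-$ becomes $(z-\zeta)/(z+\zeta)$, whose real part is $-(1-|z|^2)/|z+\zeta|^2$. Finally, $G=\cL^*((X_+-X_-)^{-1})$ holds for both models. Their matrices $G$ are therefore related as in Appendix~\ref{app:op}, and they have the same iterates $X_k$.

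\end{document}
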